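# UNBIASED GRADIENTS FOR BLACK-BOX MONTE CARLO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study steady-state optimization of a regenerative Markov chain with bounded cost, when p decision parameters govern the law of its i.i.d. inputs. The simulator is a black box. It accepts an input law, possibly outside the parametric family, and reports only the cost and the number of transitions of one cycle.

We show that one such cycle gives exactly unbiased estimates of the gradients of the mean cycle cost and length. The variance is finite if the cycle length has a moment of order $r>4$, uniformly over small contaminations of the input law. If $r>5$, the variance bound depends on p only through the trace of the Fisher information of one input. The resulting Robbins-Monro algorithm converges at rate $n^{-1/2}$ for strongly convex objectives.

We also prove lower bounds, asymptotic in the number n of cycles, for all adaptive black-box algorithms. Neither of the thresholds 4 and 5 can be lowered. For cycles of a fixed large length m and information trace at most 2p, the asymptotic minimax mean square error has order $pm^2\min(p,m)/n$.

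## 1. INTRODUCTION

Glynn (1986) gave two algorithms for optimizing a regenerative system. One uses only the cost and length of each cycle, and forms finite differences. The other looks inside the cycle and forms an unbiased likelihood ratio estimate of the derivative. The first was expected to be much slower. We ask how much is really lost by not looking inside.

For general smooth objectives, two losses are known. Noisy function values do not give the rate $n^{-1/2}$ on classes of finite smoothness (Polyak and Tsybakov (1990)), and they carry a penalty that grows with the dimension (Shamir (1993), Zhang et al. (2026)). Common random numbers can restore the rate under pathwise smoothness (L'Ecuyer and Perron (1994)), but they require control of the random number stream. Unbiased steady-state methods, from Glynn (1986) to Wang and Rhee (2026), use the simulated transitions. The work closest to ours is that of Lam and Zhang (2021), who perturb the input law of a black box by Dirichlet mixtures. Their estimators trade bias against variance, with bounds that grow with the dimension.

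We show that neither loss is intrinsic when the parameters act through the input law, that law can be perturbed freely, and the cycle length has enough moments. The reason is that cycles of length m contribute a polynomial of degree m in the input law. The reported cycle length therefore tells us which interpolation formula is exact.

Section 2 describes the model. Section 3 constructs the unbiased estimator, and Section 4 uses it in a Robbins-Monro algorithm. Section 5 proves that, on two classes of strongly convex problems, the asymptotic error of this algorithm has the smallest order possible for a black-box method. In particular, for cycles of length m, the dimension penalty stops growing when p reaches m. Section 6 discusses limitations.

## 2. BLACK-BOX SIMULATION OF REGENERATIVE MARKOV CHAINS

Let $\xi_1,\xi_2,\ldots$ be i.i.d. inputs with law $\nu$. A chain X starts at $X_0=i$, and $X_k$ is drawn from a kernel $P(X_{k-1},\xi_k,\cdot)$. The state and input spaces are arbitrary measurable spaces. For a cost function with $|f|\le1$, put

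$$\tau=\inf\{k\ge1:X_k=i\},\qquad Y=\sum_{k=0}^{\tau-1}f(X_k).$$

A *black-box simulator* accepts $\nu$ and returns a fresh copy of $(Y,\tau)$. The kernel, the states and the realized inputs are hidden, and random numbers cannot be reused.

Let $\Lambda\subset\mathbb R^p$ be compact and convex, and let $\mu_\theta$ be a known family of input laws, defined on an open convex set $O\supset\Lambda$. Write $u(\theta)=E_{\mu_\theta}Y$ and $\ell(\theta)=E_{\mu_\theta}\tau$. The steady-state cost is $\alpha=u/\ell$. Allowing also a known operating cost c, we consider the problem

$$(2.1)\qquad \min_{\theta\in\Lambda}J(\theta),\qquad J=\alpha+c .$$

Norms are Euclidean. Our assumptions are the following.

(2.2) The map $\theta\mapsto\mu_\theta$ is differentiable in total variation on O, with derivative $s_\theta\mu_\theta$. The score $s_\theta(\xi)\in\mathbb R^p$ is jointly measurable, and $\int|s_\theta|^2d\mu_\theta\le I$.

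(2.3) For some $t\in(0,1]$, $r\ge1$ and $M<\infty$, we have $E_\nu\tau^r\le M$ whenever $\nu\ge(1-t)\mu_\theta$ for some $\theta\in O$.

(2.4) The function c is differentiable, and $|\nabla c|\le D$ on $\Lambda$.

Thus I bounds the trace of the Fisher information of one input, and $\int s_\theta\,d\mu_\theta=0$.

Condition (2.3) often follows from a condition on the unperturbed chains. Suppose that, from every state and under every $\mu_\theta$, the chain enters i within d steps with probability at least $\delta>0$. Under a law $\nu\ge(1-t)\mu_\theta$, this probability is at least $(1-t)^d\delta$. Hence (2.3) holds for every r and every $t<1$. This covers condition (3.7) of Glynn (1986) and, after shrinking O, all finite chains that are irreducible on $\Lambda$. By Hoeffding's inequality, (2.3) also holds for small t for the queue $X_k=(X_{k-1}+\xi_k)^+$ with $i=0$, if the input space is bounded and the drift is uniformly negative.

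Define

$$g_m(x_1,\ldots,x_m)=E[Y1\{\tau=m\}\mid \xi_1=x_1,\ldots,\xi_m=x_m].$$

This function does not depend on $\nu$, and $|g_m|\le m$. Whenever $E_\nu\tau<\infty$,

$$(2.5)\qquad E_\nu Y=\sum_{m\ge1}\int g_m\,d\nu^{\otimes m}.$$

Set $S_m=s_\theta(\xi_1)+\cdots+s_\theta(\xi_m)$. If $r>4$, termwise differentiation is valid (see Appendix 2) and gives the likelihood ratio formula

$$(2.6)\qquad \nabla u(\theta)=\sum_{m\ge1}\int g_mS_m\,d\mu_\theta^{\otimes m}.$$

The case $f\equiv1$ gives $\nabla\ell$. The usual estimator $YS_\tau$ is unavailable to us, because $S_\tau$ is not observed.

## 3. UNBIASED GRADIENT ESTIMATES FROM A SINGLE CYCLE

Fix $\theta$, and write $\mu=\mu_\theta$ and $s=s_\theta$. A *design of order N* is a random pair $(\nu,W)$, where $\nu\ge(1-t)\mu$ is a probability law and $W\in\mathbb R^p$, such that

$$(3.1)\qquad E\Big[W\int g\,d\nu^{\otimes m}\Big]=\int gS_m\,d\mu^{\otimes m}$$

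for every $m\le N$ and every bounded measurable g. The known vector W then takes the place of the hidden score. We give two designs.

The first is suited to large p. Let $A=32N^3$. For $a,b\in\{1,3,\ldots,2N-1\}$, set

$$(3.2)\qquad k_a=\lceil A/a^2\rceil,\qquad w_a=\prod_{b\ne a}\frac{k_a}{k_a-k_b},\qquad \Gamma=\sum_a|w_a|\sqrt{k_a}.$$

RESAMPLING DESIGN:

1. Select a with probability $|w_a|\sqrt{k_a}/\Gamma$, and put $k=k_a$.
2. Draw a table $Z_1,\ldots,Z_k$ independently from $\mu$. Let $\hat\mu$ be its empirical law.
3. Return
$$\nu=(1-t)\mu+t\hat\mu,\qquad W=\frac{\Gamma\,\mathrm{sign}(w_a)}{t\sqrt k}\sum_{l=1}^ks(Z_l).$$

The second is suited to small p. Let $e_l$ be the l-th coordinate vector, let $\beta_l$ be the $L^2(\mu)$ norm of the l-th component $s_l$ of s, and put $\psi_k=(2k-1)\pi/(2N)$.

TRIGONOMETRIC DESIGN:

1. Select l uniformly from $\{1,\ldots,p\}$. If $\beta_l=0$, return $(\mu,0)$.
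2. Select $k\in\{1,\ldots,2N\}$ with probability $[2N\sin(\psi_k/2)]^{-2}$.
3. Return
$$\nu=(1-t)\mu+t\Big(\cos\frac{\psi_k}2+\frac{s_l}{\beta_l}\sin\frac{\psi_k}2\Big)^2\mu,\qquad W=(-1)^{k+1}\frac{pN\beta_l}{t}\,e_l .$$

(3.3) PROPOSITION. Under (2.2), both procedures are designs of order N. The resampling design has $E|W|^2\le89N^3I/t^2$. The trigonometric design has $E|W|^2\le pN^2I/t^2$.

The proof is in Appendix 1. From now on we use, for each N, the design with the smaller bound.

Several ingredients come from earlier work. Mixing the input law with a random law, and multiplying the output by a weight, is the format of Lam and Zhang (2021). Resampled input tables are used by Barton and Schruben (2001). The polynomial dependence on $1/k$ of sampling from a random table, and the scale $k\approx N^3$, appear in Zhandry (2012). Extrapolation in $1/k$ is the generalized jackknife of Schucany, Gray and Owen (1971), and Low, Kliuchnikov and Wiebe (2019) choose well-conditioned integer nodes for a related extrapolation. The second design rests on a formula of Riesz (1914), which also underlies shift rules for quantum circuits (Wierichs et al. (2022)).

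The order must be chosen before $\tau$ is known. We choose it at random, as in the single-term estimator of Rhee and Glynn (2015). For $r>4$ and $j\ge0$, put

$$b_j=2^{(4-r)j}\min(p,\,89\cdot2^j),\qquad \pi_j=\frac{\sqrt{b_j}}{\sum_l\sqrt{b_l}},\qquad K=2^r\Big(\sum_j\sqrt{b_j}\Big)^2 .$$

Draw L from $\pi$, and draw a design $(\nu,W)$ of order $2^L$. Simulate one cycle $(Y,\tau)$ at $\nu$, and set

$$(3.4)\qquad V=\pi_L^{-1}\,W\,1\{2^{L-1}<\tau\le2^L\}.$$

(3.5) THEOREM. Assume (2.2), and (2.3) with $r>4$. Then u and $\ell$ are differentiable on O, and

$$E[YV]=\nabla u(\theta),\qquad E[\tau V]=\nabla\ell(\theta),\qquad E|YV|^2\le E|\tau V|^2\le KMI/t^2 .$$

For a constant $C_r$ depending only on r, we have $K\le C_r$ if $r>5$, $K\le C_r\log^2(2p)$ if $r=5$, and $K\le C_rp^{5-r}$ if $4<r<5$.

The proof is in Appendix 2.

When $\theta$ is itself the vector of probabilities of a finite input, $\nu$ is just another such vector. The estimator then uses the same kind of observation as the finite difference algorithm of Glynn (1986). For example, let $P(\theta)=(1-\theta)P_0+\theta P_1$ with unknown kernels $P_0$ and $P_1$, let $t=1$, and write $\theta=\sin^2\phi$. The trigonometric design simply runs the chain at the parameter value $\sin^2(\phi+\psi_k/2)$.

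## 4. A ROBBINS-MONRO ALGORITHM FOR BLACK-BOX SIMULATORS

Following Glynn (1986), we clear the denominator of $\nabla J$ and estimate

$$\ell^2\nabla J=\ell\nabla u-u\nabla\ell+\ell^2\nabla c$$

by products of independent cycles. Let $\Pi_\Lambda$ be the Euclidean projection onto $\Lambda$, and fix $\gamma>0$.

ALGORITHM C:

1. Start from any $\theta_0\in\Lambda$, with $n=1$.
2. At $\theta_{n-1}$, generate $(Y,\tau,V)$ as in (3.4).
3. Independently, simulate two independent cycles $(Y',\tau')$ and $(Y'',\tau'')$ at $\mu_{\theta_{n-1}}$.
4. Form
$$\eta_n=(Y\tau'-Y'\tau)V+\tau'\tau''\nabla c(\theta_{n-1}).$$
5. Put
$$\theta_n=\Pi_\Lambda\Big(\theta_{n-1}-\frac{\eta_n}{\gamma(n+1)}\Big).$$
6. Increase n by one and return to Step 2.

We use one of two conditions on a differentiable J and a point $\theta^*\in\Lambda$. Each makes $\theta^*$ the unique solution of (2.1).

(4.1) For every $\varepsilon>0$, the infimum of $\langle\nabla J(\theta),\theta-\theta^*\rangle$ over $\{\theta\in\Lambda:|\theta-\theta^*|\ge\varepsilon\}$ is positive.

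(4.2) For some $\lambda>0$, $\langle\nabla J(\theta),\theta-\theta^*\rangle\ge\lambda|\theta-\theta^*|^2$ on $\Lambda$.

The first is a multidimensional form of Glynn's unique-root hypothesis. The second holds when J is $\lambda$-strongly convex.

(4.3) THEOREM. Assume (2.2)-(2.4) with $r>4$. Under (4.1), $\theta_n\to\theta^*$ a.s. Under (4.2), if $\gamma\le\lambda\inf_\Lambda\ell^2$, then for every $n\ge1$,

$$E|\theta_n-\theta^*|^2\le\frac{\sigma^2}{\gamma^2(n+1)},\qquad \sigma^2=M^2\Big(\frac{8KI}{t^2}+2D^2\Big).$$

The proof is in Appendix 2. The choice $\gamma=\lambda$ is always allowed, since $\ell\ge1$. An iteration uses three cycles, and at most $3M^{1/r}$ transitions on average. For $r>5$, the bound has no explicit dependence on the number of parameters or of states.

## 5. THE MINIMAX ERROR OF BLACK-BOX OPTIMIZATION

A *black-box algorithm* is given $\Lambda$, c and the family $\mu_\theta$. It calls the simulator n times and then outputs $\hat\theta$. It may choose arbitrary input laws, adaptively and at random. For a class $\mathcal C$ of problems, let

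$$R_n(\mathcal C)=\inf_{\text{algorithms}}\ \sup_{\mathcal C}\ E|\hat\theta-\theta^*|^2 .$$

Consider problems with p parameters that satisfy (2.2), (2.4) and (4.2) with $I=2p$, $D=1$ and $\lambda=1/2$. Among these, let $\mathcal C(m,p)$ consist of the problems in which $\tau=m$ under every input law. Let $\mathcal D(r,p)$ consist of those that satisfy (2.3) with exponent r, $t=1$ and $M=2$.

We write $x_n\asymp y$ if the lower and upper limits of $x_n/y$, as $n\to\infty$, lie between two positive finite constants.

(5.1) THEOREM. Let $p\ge1$.

(a) For $m\ge2400$, with absolute constants,
$$nR_n(\mathcal C(m,p))\asymp pm^2\min(p,m).$$

(b) With constants depending only on r,
$$nR_n(\mathcal D(r,p))\asymp\begin{cases}p,& r>5,\\ p^{6-r},&4<r<5.\end{cases}$$

(c) For $1\le r<4$, $nR_n(\mathcal D(r,p))\to\infty$.

The upper bounds are attained by Algorithm C, with $V=W$ from a single design of order m in case (a). The lower bounds hold already for finite chains.

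The proof is in Appendix 3.

If the inputs were visible, one could use $V=S_m$ in Algorithm C, and the error on $\mathcal C(m,p)$ would be $O(pm/n)$. The black-box error exceeds this likelihood ratio bound by a factor of order $m\min(p,m)$, which is at most $m^2$ in every dimension.

The limit in n is taken with m and p fixed, and this matters. At smaller budgets it pays to accept a little bias.

(5.2) PROPOSITION. Assume (2.2), let $1\le N\le m$, and run the resampling procedure with $A=32m^2N$. Then $E|W|^2\le89m^2NI/t^2$. For this m and for $|g|\le1$, the two sides of (3.1) differ by at most $2^{1-N}\sqrt{mI}/t$.

The proof is in Appendix 1. Take $N=\lceil\log_2n\rceil$, with $2\le n\le2^m$. An average of n runs then estimates the gradient of the mean of an output bounded by one, depending on m inputs, with mean square error $O(m^2I\log n/(nt^2))$.

## 6. CONCLUSION

When the parameters act through the input law, a Robbins-Monro algorithm does not need to see inside the simulation. Under (2.2)-(2.4) and (4.2), the cycle cost and length give the rate $n^{-1/2}$ if $r>4$, and they give it without a dimension penalty if $r>5$.

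The method has limits. It needs the number of transitions in a cycle, and a simulator that accepts the laws of Section 3. Condition (2.3) can fail for queues with unbounded inputs. We count simulated cycles, and not the work of preparing input laws; for a finite input space, a resampled table is a single multinomial vector. We have not determined the minimax error at $r=4$, at $r=5$, or at moderate budgets, and we have not tested the algorithm numerically.

## APPENDIX 1: PROOFS OF PROPOSITIONS 3.3 AND 5.2

We begin with the weights in (3.2).

(A.1) LEMMA. If $A\ge32N^3$, the integers $k_a$ are distinct, and $\sum_aw_aF(1/k_a)=F(0)$ for every polynomial F of degree less than N. Moreover,

$$|w_a|\le\frac4{\pi a},\qquad \Gamma^2\le\frac{9\pi^2}{32}A .$$

*Proof.* Put $\kappa_a=A/a^2$ and $\delta_a=a^2/(32N^2)\le1/8$. For $b\neq a$ we have $b^2/|a^2-b^2|\le b/|a-b|\le N$. Therefore

$$\frac1{|\kappa_a-\kappa_b|}=\frac{a^2b^2}{A|a^2-b^2|}\le\delta_a,\qquad \frac1{\kappa_a}\le\delta_a .$$

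In particular, the $k_a$ are distinct. The $w_a$ are the Lagrange weights for evaluation at zero from the nodes $1/k_a$, which gives the identity.

Rounding increases each factor of $|w_a|$ by at most the factor $(1+\delta_a)/(1-\delta_a)\le e^{3\delta_a}$. With all products taken over odd b,

$$|w_a|\le e^{3a^2/(32N)}\prod_{b<2N,\ b\ne a}|1-a^2/b^2|^{-1}.$$

Letting $z\to a$ in $\cos(\pi z/2)=\prod_b(1-z^2/b^2)$ gives $\prod_{b\ne a}|1-a^2/b^2|=\pi a/4$. The finite product above therefore equals

$$\frac4{\pi a}\prod_{b>2N}(1-a^2/b^2)\le\frac4{\pi a}\,e^{-a^2/(6N)},$$

because the sum of $b^{-2}$ over odd $b>2N$ is at least $1/(4N+2)$. Since $3/32<1/6$, we obtain $|w_a|\le4/(\pi a)$.

Finally, $k_a\le9\kappa_a/8$ and $\sum_aa^{-2}\le\pi^2/8$. Hence $\Gamma\le(\pi/2)\sqrt{9A/8}$. ∎

*The resampling design.* For a table of size k, consider

$$(A.2)\qquad E\Big[\sum_{l=1}^ks(Z_l)\int g\,d\big((1-t)\mu+t\hat\mu\big)^{\otimes m}\Big].$$

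Expand the product measure according to the set $B\subset\{1,\ldots,m\}$ of coordinates drawn from the table. This set has weight $t^{|B|}(1-t)^{m-|B|}$.

An assignment of table positions to B induces a partition $\mathcal P$ of B, whose blocks are the coordinates that share a position. A partition with h blocks arises from $k(k-1)\cdots(k-h+1)$ of the $k^{|B|}$ assignments. Unused table entries contribute nothing, since s has mean zero.

Each such assignment therefore contributes the same vector $c_{\mathcal P}$, defined as follows. Give each block, and each coordinate outside B, an independent $\mu$-distributed value. Then $c_{\mathcal P}$ is the expectation of g times the sum of the h block scores. It does not depend on k.

Consequently (A.2) equals $F(1/k)$, where

$$(A.3)\qquad F(x)=\sum_{B\ne\emptyset}t^{|B|}(1-t)^{m-|B|}\sum_{\mathcal P}c_{\mathcal P}\,x^{|B|-h}\prod_{l=0}^{h-1}(1-lx).$$

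This polynomial has degree less than m. At $x=0$ only the partition into singletons survives. Each coordinate belongs to B with probability t, so

$$F(0)=t\int gS_m\,d\mu^{\otimes m}.$$

The left side of (3.1) is $t^{-1}\sum_aw_aF(1/k_a)$. For $m\le N$ this equals $F(0)/t$ by Lemma A.1, which proves (3.1). Also, $E|W|^2\le\Gamma^2I/t^2$, and $\Gamma^2\le9\pi^2N^3<89N^3$.

*The trigonometric design.* The formula of Riesz (1914) states that every trigonometric polynomial T of degree at most N satisfies

$$T'(0)=\sum_{k=1}^{2N}\frac{(-1)^{k+1}T(\psi_k)}{4N\sin^2(\psi_k/2)}.$$

Taking $T(\psi)=\sin N\psi$ shows that the probabilities in Step 2 sum to one. The formula then also gives Bernstein's inequality $\sup|T'|\le N\sup|T|$, which we use in Appendix 3.

Let $v=s_l/\beta_l$, so that v has mean zero and variance one. We have

$$\big(\cos(\psi/2)+v\sin(\psi/2)\big)^2=\tfrac12(1+v^2)+\tfrac12(1-v^2)\cos\psi+v\sin\psi .$$

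Thus the measure $\nu_\psi$ of Step 3, with $\psi$ in place of $\psi_k$, is a probability law. Moreover, $T(\psi)=\int g\,d\nu_\psi^{\otimes m}$ is a trigonometric polynomial of degree at most m. Its derivative at zero is $t/\beta_l$ times the l-th component of $\int gS_m\,d\mu^{\otimes m}$. Riesz's formula, averaged over l, gives (3.1). Finally, $E|W|^2=pN^2t^{-2}\sum_l\beta_l^2$. This proves Proposition 3.3.

*Proof of Proposition 5.2.* The second moment bound follows from Lemma A.1. For the bias, note that $|c_{\mathcal P}|\le\sqrt{mI}$ in (A.3).

Build a partition by inserting its elements one at a time. When there are j blocks, the next element either opens a block, with factor $1-jx$, or joins one of the j blocks, with factor x each. For complex x, it follows that

$$|F(x)|\le\sqrt{mI}\prod_{j=0}^{m-1}(1+2j|x|)\le\sqrt{mI}\,e^{m^2|x|}.$$

Apply Cauchy's estimates on the circle $|x|=N/m^2$. The nodes satisfy $1/k_a\le N/(8m^2)$. At each node, the terms of F of degree at least N therefore total at most $\frac87(e/8)^N\sqrt{mI}$ in norm. The lower terms are extrapolated exactly. Since $\sum_a|w_a|\le4N/\pi$, the bias is at most

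$$\frac{32N}{7\pi}\Big(\frac e8\Big)^N\frac{\sqrt{mI}}t\le2^{1-N}\frac{\sqrt{mI}}t .\qquad∎$$

## APPENDIX 2: PROOFS OF THEOREMS 3.5 AND 4.3

By (2.2), the function $u_m(\theta)=\int g_m\,d\mu_\theta^{\otimes m}$ is differentiable, with gradient $E_{\mu_\theta}[YS_m;\tau=m]$. Two applications of the Cauchy-Schwarz inequality give

$$\sum_{m>n}|\nabla u_m(\theta)|\le\sqrt I\sum_{m>n}m^{3/2}P_{\mu_\theta}\{\tau=m\}^{1/2}\le\Big(IM\sum_{m>n}m^{3-r}\Big)^{1/2}.$$

For $r>4$ this tends to zero uniformly on the convex set O. Hence u is differentiable and (2.6) holds.

Given $L=j$ and $(\nu,W)$, condition (2.3) bounds the probability of $\{\tau>2^{j-1}\}$ by $M2^{-r(j-1)}$. By Proposition 3.3,

$$E|\tau V|^2\le\sum_j\pi_j^{-1}\cdot4^j\cdot M2^{-r(j-1)}\cdot4^j\min(p,89\cdot2^j)\frac I{t^2}=\frac{2^rMI}{t^2}\sum_j\frac{b_j}{\pi_j}=\frac{KMI}{t^2}.$$

Since $|Y|\le\tau$, the vector YV is integrable. We may therefore sum over levels and apply (3.1):

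$$E[YV]=\sum_j\ \sum_{2^{j-1}<m\le2^j}E\Big[W\int g_m\,d\nu^{\otimes m}\,\Big|\,L=j\Big]=\sum_m\nabla u_m(\theta)=\nabla u(\theta).$$

The same argument with $f\equiv1$ handles $\ell$. The bounds on K follow by splitting $\sum_j\sqrt{b_j}$ at $2^j=p$ and summing two geometric series. This proves Theorem 3.5.

For Theorem 4.3, let $\mathcal F_n$ be the history through iteration n. Independence of the three cycles gives

$$E[\eta_n\mid\mathcal F_{n-1}]=(\ell^2\nabla J)(\theta_{n-1}).$$

Also $|Y\tau'-Y'\tau|\le2\tau\tau'$, and cycle lengths have second moment at most M. Hence $E[|\eta_n|^2\mid\mathcal F_{n-1}]\le\sigma^2$.

Put $\Delta_n=\theta_n-\theta^*$. Projection does not increase the distance to $\theta^*$, so

$$E[|\Delta_n|^2\mid\mathcal F_{n-1}]\le|\Delta_{n-1}|^2-\frac{2\ell^2(\theta_{n-1})\langle\nabla J(\theta_{n-1}),\Delta_{n-1}\rangle}{\gamma(n+1)}+\frac{\sigma^2}{\gamma^2(n+1)^2}.$$

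Under (4.1), the subtracted terms are nonnegative. As in Robbins and Siegmund (1971), adding the tail sum of the last terms to $|\Delta_n|^2$ produces a nonnegative supermartingale. Thus $|\Delta_n|$ converges a.s. Taking expectations shows that the subtracted terms have an a.s. finite sum. By (4.1) and $\ell\ge1$, a positive limit of $|\Delta_n|$ would make this sum diverge. Hence $\Delta_n\to0$ a.s.

Under (4.2), the same inequality gives

$$E|\Delta_n|^2\le\frac{n-1}{n+1}E|\Delta_{n-1}|^2+\frac{\sigma^2}{\gamma^2(n+1)^2}.$$

The stated bound holds at $n=1$. It follows for all n by induction, since $\frac{n-1}{n(n+1)}+\frac1{(n+1)^2}\le\frac1{n+1}$. ∎

## APPENDIX 3: PROOF OF THEOREM 5.1

*Upper bounds.* Run $\lfloor n/3\rfloor$ iterations. In case (b), apply Theorem 4.3 with $\gamma=1/2$.

In case (a), take $t=1$, $\gamma=m^2/2$, and $V=W$ from a design of order m. By (3.1), $\eta_n$ again has conditional mean $\ell^2\nabla J$. Its conditional second moment is at most

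$$m^4\big(16pm^2\min(p,89m)+2\big).$$

The last recursion of Appendix 2, with this number in place of $\sigma^2$, gives the bound.

*A polynomial that is steep but small.* For the lower bounds we need chains whose gradient is large at one input law, although their mean output is small at every input law. Let $e=(1,\ldots,1)\in\mathbb R^q$ and $H=e^\perp$.

(A.4) LEMMA. Let $q\ge2$ and $b\ge600q$ be integers. There is a polynomial map $\Phi:\mathbb R^q\to H$ of degree at most b such that $|\Phi(\nu)|\le5/b$ for every probability vector $\nu$, and such that the map

$$z\mapsto\Phi(e/q+z/\sqrt q),\qquad z\in H,$$

has the identity as its derivative at zero.

*Proof.* We build a polynomial on the unit sphere and transfer it to the simplex by the standard substitution $y=\sqrt\nu$, taken coordinatewise.

Define $U_k$ by $U_k(\cos\phi)=\sin(k\phi)/(k\sin\phi)$. This polynomial has degree $k-1$ and the parity of $k-1$. It satisfies $U_k(1)=1$ and

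$$|U_k(\cos\phi)|\le\min\{1,\ 1/(k|\sin\phi|)\}.$$

Let $h^*$ be the least integer with $2^{h^*}\ge2\sqrt q$, and put

$$Q=\prod_{h=1}^{h^*}U_{2^h}^{\,L_h},\qquad L_h=\lceil96q\,2^{-3h/2}\rceil .$$

Then $Q(1)=1$, $|Q|\le1$ on $[-1,1]$, and $\deg Q\le232q+8\sqrt q\le240q$.

Suppose that $1\le j\le q/2$, $x=j/q$ and $\sin^2\phi\ge x$. There is an $h\in\{1,\ldots,h^*\}$ with $2\le2^h\sqrt x<4$. For this h, we have $|U_{2^h}(\cos\phi)|\le1/2$ and $L_h\ge12qx^{3/4}$. Hence $|Q(\cos\phi)|\le\exp(-8qx^{3/4})$. On the other hand,

$$\binom qj\le\exp\big(qx(1+\log(1/x))\big)\le\exp(4qx^{3/4}).$$

Since $qx^{3/4}\ge j$, we conclude that

$$(A.5)\qquad \binom qj|Q(\cos\phi)|\le\exp(-4j).$$

Let $y_0=e/\sqrt q$. Let $\Omega$ contain one sign vector from each pair $\pm\omega$ in $\{-1,1\}^q$, chosen to have at most $q/2$ negative entries. Write $\omega y$ for the coordinatewise product.

Let y be a unit vector with nonnegative entries, and let $\omega\in\Omega$ have j negative entries. The Cauchy-Schwarz inequality, applied separately to the positive and negative parts, gives $|\langle\omega y,y_0\rangle|\le\sqrt{1-j/q}$. By (A.5),

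$$(A.6)\qquad \sum_{\omega\in\Omega,\ \omega\ne e}|Q(\langle\omega y,y_0\rangle)|\le\sum_{j\ge1}\exp(-4j)<\frac1{50}.$$

Put $k=2\lfloor b/3\rfloor$, so that k is even and $k\ge b/2\ge\deg Q$. Let $\Pi_H$ be the orthogonal projection onto H, and define

$$\Psi(y)=\Pi_Hy\;U_k(\langle y,y_0\rangle)\,Q(\langle y,y_0\rangle)^2,\qquad \Phi_0(\nu)=\sum_{\omega\in\Omega}\Psi(\omega\sqrt\nu).$$

The polynomial $\Psi$ is even and has degree at most $3k\le2b$. Thus $\Phi_0$ is half the sum over all sign vectors, in which every monomial with an odd exponent cancels. It follows that $\Phi_0$ is a polynomial in $\nu$ of degree at most b.

On the unit sphere, $|\Pi_Hy\,U_k(\langle y,y_0\rangle)|\le1/k$. By (A.6), $|\Phi_0|\le1.02/k$ on the simplex.

It remains to control the derivative. Along a unit-speed great circle, the factors $\Pi_Hy\,U_k$ and Q are trigonometric polynomials of degree at most k, bounded by $1/k$ and 1 respectively. By Bernstein's inequality, their derivatives have norms at most 1 and k. (For the first factor, take inner products with unit vectors.) Hence the derivative of $\Psi$ along the sphere at y has norm at most $3|Q(\langle y,y_0\rangle)|$. At $y_0$, this derivative is the identity on H.

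Now $\sqrt{e/q+z/\sqrt q}=y_0+z/2+O(|z|^2)$. By (A.6), the derivative of $z\mapsto\Phi_0(e/q+z/\sqrt q)$ at zero is an operator T on H with $\|2T-\mathrm{Id}\|\le3/50$. The map $\Phi=T^{-1}\Phi_0$ has the required derivative, and

$$|\Phi|\le\frac2{0.94}\cdot\frac{1.02}k\le\frac5b .\qquad∎$$

*The hard chains.* Fix $m\ge2400$ and $\rho\in(0,1]$. Put

$$b=\lfloor m/2\rfloor,\qquad q=\min(p+1,\lfloor b/600\rfloor),\qquad B=\lfloor p/(q-1)\rfloor,\qquad p'=B(q-1).$$

Then $q\ge2$ and $p/2\le p'\le p$. Also, $q-1$ is at least an absolute constant times $\min(p,m)$.

Using an orthonormal basis of H, identify the first $p'$ coordinates of $\theta$ with $(z^1,\ldots,z^B)\in H^B$. The input space is $\{1,\ldots,q\}^B$, and

$$\mu_\theta=\bigotimes_{l=1}^B\big(e/q+z^l/\sqrt q\big).$$

Let O be the open ball of radius $1/(2\sqrt q)$ about zero, let $\Lambda$ be the closed ball of half that radius, and let $c(\theta)=|\theta|^2/2$. On O, all marginal input probabilities are at least $1/(2q)$. Each coordinate of $\theta$ therefore has Fisher information at most 2. Thus (2.2) and (2.4) hold with $I=2p$ and $D=1$.

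For an arbitrary input law $\nu$, let $\nu^l$ be its l-th marginal. For an unknown $a=(a^1,\ldots,a^B)\in H^B$, put

$$G_a(\nu)=\sum_{l=1}^B\langle a^l,\Phi(\nu^l)\rangle .$$

Every monomial of degree at most b in $\nu^l$ is the probability of an event determined by b inputs. Hence $G_a(\nu)=\int\varphi_a\,d\nu^{\otimes b}$ for a function $\varphi_a$ that is linear in a. We take $|a|$ small enough that $|\varphi_a|\le1/2$.

The chain is defined as follows. From i, it returns at once with probability $1-\rho$. Otherwise it records the first b inputs. On the b-th transition it draws a sign with mean $\varphi_a(\xi_1,\ldots,\xi_b)$. It incurs this sign as its cost at times $b,\ldots,m-1$, and returns to i at time m. All other costs are zero. This is a finite chain, and its steady-state cost under $\nu$ is $\kappa G_a(\nu)$, where

$$\kappa=\frac{\rho(m-b)}{1+\rho(m-1)} .$$

In what follows, $O(\cdot)$ constants may depend on m, p and $\rho$. The function $\alpha(\theta)=\kappa G_a(\mu_\theta)$ is polynomial in $\theta$ and linear in a. Its Hessian on $\Lambda$ is $O(|a|)$. By Lemma A.4, $\nabla\alpha(0)=\kappa a$, where a is padded with zeros.

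For small a, the objective J is therefore $1/2$-strongly convex, and (4.2) holds. Taking $\theta=0$ in (4.2) gives $|\theta^*|\le2\kappa|a|$. Thus $\theta^*$ is interior, and the equation $\nabla J(\theta^*)=0$ yields

$$(A.7)\qquad \theta^*=-\kappa a+O(|a|^2).$$

*The information bound.* A call at $\nu$ has three possible outcomes, with probabilities $1-\rho$ and $\rho(1\pm G_a(\nu))/2$. By Lemma A.4, the trace of its Fisher information about a is

$$\frac{\rho\sum_l|\Phi(\nu^l)|^2}{1-G_a(\nu)^2}\le\frac{34\rho B}{b^2},$$

whatever $\nu$ is chosen. Condition on the algorithm's own randomization. The record of n calls then takes finitely many values, and its likelihood is smooth in a. Its score is a sum of martingale differences. Hence its information matrix $\mathcal I(a)$ has trace at most $34n\rho B/b^2$.

We use the van Trees inequality (Gill and Levit (1995)) in the following form. Let the coordinates $a_j$ be independent, with a common smooth prior density that vanishes at the ends of a compact interval and has Fisher information $\mathcal I_0$. Then, in such a smooth model, every estimator satisfies

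$$E(\hat a_j-a_j)^2\ge\big(E\,\mathcal I_{jj}(a)+\mathcal I_0\big)^{-1}.$$

Rescale a fixed such density to $[-n^{-1/3},n^{-1/3}]$, so that $\mathcal I_0=O(n^{2/3})$. Summing over the $p'$ coordinates and using the Cauchy-Schwarz inequality, we obtain

$$E|\hat a-a|^2\ge\frac{p'^2}{34n\rho B/b^2+O(n^{2/3})}.$$

Take for $\hat a$ the first $p'$ coordinates of $-\hat\theta/\kappa$. On the support of the prior, the remainder in (A.7) is $O(n^{-2/3})=o(n^{-1/2})$. Consequently, any class that contains these problems for all small a satisfies

$$(A.8)\qquad \liminf_{n\to\infty}nR_n\ge\frac{\kappa^2p'(q-1)b^2}{34\rho}\ge c_0\,\frac{\kappa^2}{\rho}\,pm^2\min(p,m),$$

where $c_0>0$ is an absolute constant.

For (a), take $\rho=1$. Then $\tau=m$ and $\kappa\ge1/2$, and (A.8) is the required bound.

For (b) and (c), take $\rho=m^{-r}$. Then $E_\nu\tau^r\le2$ for every $\nu$, and $\kappa\ge\rho m/4$. For every $m\ge2400$, (A.8) gives

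$$\liminf_{n\to\infty}nR_n(\mathcal D(r,p))\ge\frac{c_0}{16}\,p\,m^{4-r}\min(p,m).$$

Choose $m=2400$ if $r>5$, and $m=\max(p,2400)$ if $4<r<5$. If $r<4$, let $m\to\infty$. ∎
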